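# User adaptation in communication networks: price elasticity, network size and stability

Claude

*Autonomous unpublished manuscript*

The primal and dual rate control algorithms of Kelly, Maulloo and Tan are stable if users never revise their payments, and also if users revise them instantaneously. This paper determines how much stability remains when users adapt at arbitrary time-varying speeds. We ask how far the price elasticity of demand may be from one if the optimum is to be locally stable in every network of size $m$, for all gains and speeds. Here $m$ counts routes for the primal algorithm and resources for the dual. If users see current prices, the answer is of order $1/(\log m)^2$ for both algorithms. If their price information suffers arbitrary bounded time-varying lags, it is of order $1/m$, and for the dual algorithm it is exactly $1/m$. For a network of $m$ resources that reaches equilibrium instantaneously, the corresponding orders are $1/\log m$ and $1/\sqrt m$. In the worst case, therefore, the dynamics of rate control square the stability margin. Each sufficient condition is matched, to within a constant factor, by an unstable example.

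**Keywords:** asynchronous iteration, elastic traffic, price elasticity, proportionally fair pricing, rate control, time lags, triangular truncation.

## Introduction

Under proportionally fair pricing each user names a payment per unit time, and the network converts the payments into rates [1], [2]. Two adjustment processes then run together: the network searches for the rates that suit the payments, and the users search for the payments that suit the prices. A designer controls the first process, but has little say in when users reconsider their payments or how recent their information is.

Kelly, Maulloo and Tan [1] proved their primal and dual algorithms globally stable in two extreme cases, with payments fixed and with payments that track the users' optima exactly. They left open what happens at other speeds of adaptation. A user whose demand has unit price elasticity never wishes to change its payment, so for such users the question does not arise. We measure how far this case can be extended when nothing is assumed about timing. The permissible departure from unit elasticity tends to zero as networks grow, and we find the rate.

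Earlier work on user adaptation makes stronger assumptions about timing or topology. La and Anantharam [3] alternate between the users' problems and the network's, and prove convergence for a single link. Akhil and Sundaresan [4] treat general networks with instantaneous users and diminishing network steps. Ganesh et al. [5] propose and study a particular adaptation scheme. Ghosh [6] proves convergence for strategic users of one resource at all constant speeds, and observes that in other games taking turns can prevent convergence. Work on delay, such as [7] and [8], concerns lags within the rate control loop. Our lags affect only the users' payments.

The closest mathematical antecedents are in the theory of asynchronous iteration. With arbitrary lags, stability is governed by a matrix of absolute values, as shown by Chazan and Miranker [9]; Khammash and Pearson [10] give an analogue for dynamical systems. We use this criterion and find its extreme values over networks. Without lags there is in general no algebraic criterion [11]. Logarithmic factors are known to arise from triangular truncation [12], and appear in the analysis of coordinate descent by Cheung and Cole [13], under bounds on relative update frequencies. We need no such bounds, and for the dual algorithm our conditions do not depend on the number of users.

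The next section describes the model and outlines the results. We then linearize the model, prove the sufficient conditions, and construct the examples. We end with some open questions.

## Outline of results

### The basic model

Let $J$ be a finite set of resources and $R$ a finite set of users. User $r$ has a route, a non-empty subset of $J$ also written $r$. Several users may have the same route, and are then counted as separate routes. Every resource lies on some route. Put $A_{jr}=1$ if $j\in r$ and $A_{jr}=0$ otherwise.

Resource $j$ has a price function $p_j$, an increasing bijection of $[0,\infty)$ with a continuous positive derivative on $(0,\infty)$. Its inverse is $q_j$. User $r$ pays $w_r$ per unit time and receives rate $x_r$. The *primal* algorithm of [1] is

$$\frac{d}{dt}x_r=\kappa_r\Big(w_r-x_r\sum_{j\in r}p_j\Big(\sum_{s:j\in s}x_s\Big)\Big),\tag{1}$$

and the *dual* algorithm is

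$$\frac{d}{dt}\mu_j=\kappa_j\Big(\sum_{r:j\in r}x_r-q_j(\mu_j)\Big),\qquad x_r=\frac{w_r}{\sum_{k\in r}\mu_k}.\tag{2}$$

The gains are positive constants. They may differ between routes or resources, as in the variants considered in [1]. As a benchmark we also consider the *settled* network, in which $x(t)$ is at each instant the common equilibrium of (1) and (2) for the payments $w(t)$.

The *size* of a primal system is $|R|$, and that of a dual or settled system is $|J|$.

### User adaptation

Suppose the marginal utility $U_r'$ is a decreasing bijection of $(0,\infty)$ with a continuous negative derivative, and let the demand function $D_r$ be its inverse. At a charge $\lambda$ per unit flow, the best payment for user $r$ is $b_r(\lambda)=\lambda D_r(\lambda)$. With $\lambda_r(t)=w_r(t)/x_r(t)$, let

$$\frac{d}{dt}w_r(t)=a_r(t)\Big(b_r\big(\lambda_r(t-d_r(t))\big)-w_r(t)\Big).\tag{3}$$

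The *speeds* $a_r$ are non-negative, measurable and locally bounded, with $\int_0^\infty a_r=\infty$. The *lags* $d_r$ are non-negative, measurable and bounded.

Each of the three systems has a unique equilibrium, whose rates maximize

$$\sum_r U_r(x_r)-\sum_j\int_0^{\sum_{s:j\in s}x_s}p_j(y)\,dy .$$

We call a system *stable* if this equilibrium is locally asymptotically stable, with respect to continuous initial histories when there are lags. We call it *unstable* if the equilibrium is not even Lyapunov stable.

At the equilibrium put

$$\sigma_r=\lambda_r b_r'(\lambda_r)/b_r(\lambda_r).$$

Then $1-\sigma_r>0$ is the price elasticity of demand. A logarithmic utility has $\sigma_r=0$, and a marginal utility proportional to $x^{-\alpha}$ has $\sigma_r=1-1/\alpha$.

### Tolerances

Define the *tolerance* $\theta_P(m)$ as the supremum of those $\theta$ for which every primal system of size at most $m$, with $\max_r|\sigma_r|\le\theta$ and no lags, is stable for all speeds. Define $\theta_D(m)$ and $\theta_S(m)$ likewise for dual and settled systems. Let $\hat\theta_P,\hat\theta_D,\hat\theta_S$ be the tolerances when stability is required for all lags as well.

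Theorems 1 and 3 show that, for all sufficiently large $m$,

$$\frac{1}{100(\log m)^2}\le\theta_P(m),\,\theta_D(m)\le\frac{600}{(\log m)^2},\qquad \frac1{10\log m}\le\theta_S(m)\le\frac{60}{\log m}.$$

Theorems 2 and 4 show that, for $m\ge4$,

$$\hat\theta_D(m)=\frac1m,\qquad \frac1{m+1}\le\hat\theta_P(m)\le\frac{480}{m},\qquad \frac1{\sqrt m}\le\hat\theta_S(m)\le\sqrt{\frac3m}.$$

Thus an analysis that treats the network as settled gives the wrong order of magnitude, with or without lags. Making all the gains large is no remedy, since multiplying all gains by a constant only rescales time.

## Linearization

In this section $x_r,w_r,\lambda_r$ denote equilibrium values, and $\delta$ denotes a deviation from equilibrium. Put

$$\omega_r=\frac{\delta w_r}{\sqrt{w_r}},\qquad \xi_r=\sqrt{w_r}\,\frac{\delta x_r}{x_r},\qquad \ell_r=\sqrt{w_r}\,\frac{\delta\lambda_r}{\lambda_r},\qquad \eta_j=\delta\mu_j ,$$

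so that $\omega=\xi+\ell$ to first order. Let $B_{rj}=\beta_rA_{jr}$, where $\beta_r=\sqrt{w_r}/\lambda_r$. Let $P'$ be the diagonal matrix of the slopes $p_j'$ at equilibrium, and let $Q'=(P')^{-1}$. The users' equations linearize to

$$\dot\omega_r(t)=a_r(t)\big(\sigma_r\ell_r(t-d_r(t))-\omega_r(t)\big).\tag{4}$$

The primal, dual and settled networks linearize, respectively, to

$$N\dot\xi=\omega-(I+BP'B^T)\xi,\qquad \ell=\omega-\xi,\qquad N=\mathrm{diag}\big(1/(\kappa_r\lambda_r)\big),\tag{5}$$

$$N\dot\eta=B^T\omega-(B^TB+Q')\eta,\qquad \ell=B\eta,\qquad N=\mathrm{diag}(1/\kappa_j),\tag{6}$$

$$\ell=B(B^TB+Q')^{-1}B^T\omega.\tag{7}$$

For a given $A$, any positive $\beta_r$, any positive diagonal $P'$ and $N$, and any $\sigma_r<1$ can occur. Indeed, take $\mu_j=1$, $\lambda_r=|r|$, $w_r=\beta_r^2\lambda_r^2$ and $x_r=w_r/\lambda_r$. Then choose power functions $p_j$ and $U_r'$ with the required values and slopes, and choose the gains to give $N$.

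Both (5) and (6) have the form $N\dot y=C^T\omega-Hy$, where $H$ is positive definite and $H\succeq C^TC$. Choose $Y$ with $Y^THY=I$ and $Y^TNY=\mathrm{diag}(\tau_k)$, and put $y=Yz$ and $V=CY$. For a system of size $m$ this gives

$$\tau_k\dot z_k=(V^T\omega)_k-z_k\quad(k=1,\dots,m),\qquad V^TV\preceq I.\tag{8}$$

We have $\ell=\omega-Vz$ in the primal system and $\ell=Vz$ in the dual system. In the settled system $\ell=VV^T\omega$, where $V$ is the matrix of the dual system.

Let $\zeta=(\omega,z)$, or $\zeta=\omega$ in the settled case, and give coordinate $z_k$ the speed $1/\tau_k$ and lag zero. Near equilibrium the full nonlinear system is then

$$\dot\zeta_i(t)=a_i(t)\big(F_i(\zeta(t-d_i(t)))-\zeta_i(t)\big),\qquad F(\zeta)=F'\zeta+e(\zeta).\tag{9}$$

Here $e$ is continuously differentiable, and vanishes with its derivative at $0$. With $\Sigma=\mathrm{diag}(\sigma_r)$, the matrix $F'$ is

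$$\begin{pmatrix}\Sigma&-\Sigma V\\V^T&0\end{pmatrix},\qquad\begin{pmatrix}0&\Sigma V\\V^T&0\end{pmatrix},\qquad \Sigma VV^T\tag{10}$$

in the primal, dual and settled cases respectively.

## Sufficient conditions for stability

### Varying speeds

We look for a norm on trajectories in which adaptation at an arbitrary speed has a small gain. The norm will be that of the Sobolev space $H^{1/2}$, computed on a clock constructed from the speeds.

For a function $f$ from $\mathbb R$ to a Euclidean space, let $\|f\|$ be its $L^2$ norm. Let $\mathcal H$ consist of the locally absolutely continuous $f$ with $f,f'\in L^2$. Put

$$[f]^2=\iint_{u<u'}\frac{|f(u')-f(u)|^2}{(u'-u)^2}\,du\,du'=\pi\int|y|\,|\hat f(y)|^2dy,$$

$$\mathrm{var}(f)^2=\sup_{u_0<u_1<\cdots}\sum_i|f(u_{i+1})-f(u_i)|^2,$$

where $\hat f$ is the unitary Fourier transform. Composition with a map of Lipschitz constant $c$ multiplies $[f]$ by at most $c$. We also have

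$$\|f(\cdot+h)-f\|^2\le h\,\mathrm{var}(f)^2,\qquad \mathrm{var}(g)^2\le4\|g\|\,\|g'\|\quad\text{for scalar }g\in\mathcal H.\tag{11}$$

The first inequality follows by splitting the integral into intervals of length $h$. The second follows from $(a-b)^2\le2\big|a|a|-b|b|\big|$ and $(g|g|)'=2|g|g'$. These are forms of the embeddings between Besov spaces and functions of bounded quadratic variation [14].

**Lemma 1** *Let $K\ge4$, and let $\mathcal T:\mathcal H\to\mathcal H$ be linear, with*

$$\|\mathcal Tf\|\le K\|f\|,\qquad\|(\mathcal Tf)'\|\le K\|f'\|,\qquad\mathrm{var}(\mathcal Tf)^2\le4\|f\|\,\|f'\|.$$

*Then $[\mathcal Tf]\le9(1+\log K)[f]$.*

**Proof.** Let $f_k$ be the part of $f$ with frequencies $2^k\le|y|<2^{k+1}$, and let $b_k=2^{k/2}\|f_k\|$. Then $\pi\sum b_k^2\le[f]^2$ and $\|f_k'\|\le2^{1+k/2}b_k$. Write $\Delta_hg=h^{-1/2}\|g(\cdot+h)-g\|$, so that $[g]^2=\int_0^\infty(\Delta_hg)^2\,dh/h$.

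The quantity $\Delta_hg$ is at most each of $2h^{-1/2}\|g\|$, $h^{1/2}\|g'\|$ and $\mathrm{var}(g)$. Hence

$$\Delta_h(\mathcal Tf_k)\le3b_k\,\chi(2^kh),\qquad \chi(s)=\min\{1,Ks^{1/2},Ks^{-1/2}\}.$$

Let $\gamma=\int_0^\infty\chi(s)\,ds/s=4(1+\log K)>9$. Since $\chi$ is unimodal, $\sum_k\chi(2^kh)\le1+\gamma/\log2\le1.6\gamma$. By the triangle and Cauchy–Schwarz inequalities,

$$(\Delta_h\mathcal Tf)^2\le14.4\,\gamma\sum_kb_k^2\,\chi(2^kh).$$

Integrating against $dh/h$ gives $[\mathcal Tf]^2\le(14.4/\pi)\gamma^2[f]^2\le(9\gamma/4)^2[f]^2$. □

Now take finitely many speeds $a_i$, defined on $\mathbb R$ and equal to $1$ outside $[0,T]$, where $T\ge1$. Put

$$\alpha_i(t)=\int_0^ta_i,\qquad (E_if)(t)=\int_{-\infty}^ta_i(s)e^{\alpha_i(s)-\alpha_i(t)}f(s)\,ds .$$

Thus $E_if$ is the response of coordinate $i$ to a moving target $f$. Let $\nu(t)=\exp(-\tfrac12\mathrm{dist}(t,[0,T]))$. The next lemma constructs the clock, by an iteration borrowed from Rubio de Francia [15].

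**Lemma 2** *Let $\pi_i>0$ have sum at most $1$, and let $\psi$ be a probability density on $[0,T]$. There is a function $\rho$, with $\rho\ge\psi+1/T$ on $[0,T]$, $\rho\ge1$ elsewhere and $\int\nu\rho\le12$, for which the following holds when $\mathcal H$ and $[\,\cdot\,]$ refer to the variable $u=\int_0^t\rho$.*

*Suppose that $K\ge1$, that $|c_i|\le1$, and that vectors $v_i$ satisfy $\sum_iv_iv_i^T\preceq I$ and $|v_i|^2\le K\pi_i$. Then the operator $\mathcal Tf=\sum_ic_iv_iE_i(v_i^Tf)$ satisfies*

$$[\mathcal Tf]\le9(1+\log4K)[f],\qquad f\in\mathcal H.$$

**Proof.** For $g\ge0$ define

$$(Mg)(t)=\sum_i\pi_ia_i(t)\int e^{-|\alpha_i(t)-\alpha_i(s)|}g(s)\,ds.$$

Substituting $\alpha_i(t)$ for $t$ shows that $\int Mg\le2\int g$. As the speeds equal $1$ outside $[0,T]$, we have $\nu(t)\le\nu(s)e^{|\alpha_i(t)-\alpha_i(s)|/2}$, and the same substitution gives $\int\nu Mg\le4\int\nu g$.

Let $\rho_0$ equal $\psi+1/T$ on $[0,T]$ and $1$ elsewhere, so that $\int\nu\rho_0=6$. Put $\rho=\sum_{k\ge0}(M/8)^k\rho_0$. Then $\rho\ge\rho_0$, $\int\nu\rho\le12$ and

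$$M\rho\le8\rho .$$

We check the hypotheses of Lemma 1 with constant $4K$. In terms of $t$, we have $\|f\|^2=\int|f|^2\rho\,dt$ and $\|f'\|^2=\int|\dot f|^2/\rho\,dt$.

First, $|\mathcal Tf|\le K\sum_i\pi_iE_i|f|$. By Jensen's inequality,

$$\|\mathcal Tf\|^2\le K^2\int\rho\sum_i\pi_iE_i|f|^2\le K^2\int|f|^2M\rho\le8K^2\|f\|^2 .$$

Second, integration by parts gives

$$\frac d{dt}E_ig(t)=a_i(t)\int_{-\infty}^te^{\alpha_i(s)-\alpha_i(t)}\dot g(s)\,ds.$$

So $|\frac d{dt}\mathcal Tf|\le KM|\dot f|$. By the Cauchy–Schwarz inequality, $(M|\dot f|)^2\le8\rho\,M(|\dot f|^2/\rho)$. Dividing by $\rho$ and integrating, we obtain $\|(\mathcal Tf)'\|^2\le16K^2\|f'\|^2$.

Third, if $\alpha_i^{-1}$ is the left-continuous inverse of $\alpha_i$, then

$$E_ig(t)=\int_0^\infty e^{-s}g\big(\alpha_i^{-1}(\alpha_i(t)-s)\big)\,ds .$$

This is an average of compositions of $g$ with non-decreasing maps, so $\mathrm{var}(E_ig)\le\mathrm{var}(g)$. Using $\sum v_iv_i^T\preceq I$ at the first and last steps, and (11) at the second,

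$$\mathrm{var}(\mathcal Tf)^2\le\sum_i\mathrm{var}(v_i^Tf)^2\le4\sum_i\|v_i^Tf\|\,\|v_i^Tf'\|\le4\|f\|\,\|f'\|.\qquad\square$$

**Theorem 1** *Consider a system of size $m$ with no lags, and let $\theta=\max_r|\sigma_r|$ and $\Lambda=9(1+\log12m)$. The system is stable for all speeds if it is primal and $\theta(\Lambda+\Lambda^2)<1$, if it is dual and $\theta\Lambda^2<1$, or if it is settled and $\theta\Lambda<1$.*

**Proof.** Constants $C$ may depend on the system, but not on the speeds, the initial state, or the quantities $\delta,T,\psi$ below.

Compose $e$ with the nearest-point projection onto a small ball about $0$. This leaves (9) unchanged in the ball, and gives $e$ a global Lipschitz constant $\delta$ as small as we please. It suffices to show that all solutions of the modified system satisfy $|\zeta(t)|\le C|\zeta(0)|$ and tend to $0$. Since $\theta<1/16$, for small $\delta$ the map $F$ has Lipschitz constant at most $1/2$ in the norm $(|\omega|^2+|z|^2/16)^{1/2}$, by (10).

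*Extension to the whole line.* Fix $T\ge1$ and reset all speeds to $1$ outside $[0,T]$. Continue the solution beyond $T$ with these speeds; then $|\zeta|$ and $|\dot\zeta|$ are $O(e^{-t/2})$. Put $\zeta=0$ for $t\le-1$, and

$$\zeta(t)=(1+t)^2\Big(\zeta(0)+t\big(F(\zeta(0))-3\zeta(0)\big)\Big),\qquad-1\le t\le0 .$$

Let $g=\dot\zeta+\zeta-F(\zeta)$ on $[-1,0]$ and $g=0$ elsewhere. This function vanishes at $-1$ and at $0$, and has Lipschitz constant at most $C|\zeta(0)|$. On the whole line,

$$\zeta_i=E_i\big((F'\zeta)_i+f_i\big),\qquad f=e(\zeta)+g.\tag{12}$$

*The gain of the loop.* Let $v_r$ be row $r$ of $V$, so that $\sum_r|v_r|^2\le m$. Apply Lemma 2 with an arbitrary $\psi$, and with weights

$$\pi_r=\frac{|v_r|^2}{3m}+\frac1{3|R|}\ \text{ for }\omega_r,\qquad \pi_k=\frac1{3m}\ \text{ for }z_k .$$

The bounds on $\rho$ show that $\zeta,f\in\mathcal H$, and that $[g]^2\le\pi\|g\|\|g'\|\le C|\zeta(0)|^2$.

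Let $E_\omega=\mathrm{diag}(E_r)$ and $E_z=\mathrm{diag}(E_k)$. With respect to $[\,\cdot\,]$, the lemma bounds three operators:

- $E_z$ by $\Lambda$, taking coordinate vectors and $K=3m$;
- $V^TE_\omega\Sigma V$ by $\theta\Lambda$, taking the vectors $v_r$ and $K=3m$;
- $E_\omega$ by $\Lambda'=9(1+\log12|R|)$, taking coordinate vectors and $K=3|R|$.

In the dual case, (10) and (12) now give

$$[V^T\omega]\le\theta\Lambda[z]+\Lambda'[f],\qquad[z]\le\Lambda([V^T\omega]+[f]),\qquad[\omega]\le\Lambda'(\theta[z]+[f]).$$

In the settled case they give

$$[V^T\omega]\le\theta\Lambda[V^T\omega]+\Lambda'[f],\qquad[\omega]\le\Lambda'(\theta[V^T\omega]+[f]).$$

In the primal case $\Lambda'=\Lambda$, and

$$[\omega]\le\Lambda(\theta[\omega]+\theta[z]+[f]),\qquad[z]\le\Lambda([\omega]+[f]).$$

In each case the hypothesis on $\theta$ yields $[\zeta]\le C[f]\le C\delta[\zeta]+C[g]$. Choosing $\delta$ small, we conclude that

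$$[\zeta]\le C|\zeta(0)|\quad\text{for every }T\text{ and }\psi.\tag{13}$$

*Boundedness.* Let $t_0\in[0,T]$ with $\zeta(t_0)\neq0$, and concentrate $\psi$ on an interval where $|\zeta|\ge|\zeta(t_0)|/2$. On the clock $u$, this interval and $[-2,-1]$ each have length at least $1$, while $[-2,T]$ has length at most $12e$. Since $\zeta=0$ on $[-2,-1]$, the double integral gives $[\zeta]\ge|\zeta(t_0)|/(24e)$. Hence $|\zeta(t_0)|\le C|\zeta(0)|$.

*Convergence.* Suppose that $\zeta(t)$ has no limit. Then for some $\varepsilon>0$ there are intervals $I_1<I_1'<I_2<I_2'<\cdots$ in $[0,\infty)$ such that $|\zeta(t')-\zeta(t)|\ge\varepsilon$ for $t\in I_k$ and $t'\in I_k'$. Choose $T$ beyond $I_n'$, and let $\psi$ give mass $1/(2n)$ to each of the first $2n$ intervals. If $l_k$ is the length on the clock $u$ of the convex hull of $I_k\cup I_k'$, then $\sum_{k\le n}l_k\le12$. Therefore

$$[\zeta]^2\ge\sum_{k\le n}\frac{\varepsilon^2}{4n^2l_k^2}\ge\frac{\varepsilon^2n}{576},$$

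contradicting (13) for large $n$. So $\zeta(t)$ converges. Since $\int a_i=\infty$ for each $i$, the limit is a fixed point of the contraction $F$, and is thus $0$. □

### Time lags

For a matrix $X$, write $|X|$ for the matrix of absolute values and $\mathrm{spr}(X)$ for the spectral radius.

**Theorem 2** *Consider a system of size $m$, and let $\theta=\max_r|\sigma_r|$. The system is stable for all speeds and lags if it is primal and $\theta<1/(m+1)$, if it is dual and $\theta<1/m$, or if it is settled and $\theta<1/\sqrt m$.*

**Proof.** Both $V$ and $VV^T$ have Frobenius norm at most $\sqrt m$. Hence $|V|$ and $|VV^T|$ have operator norm at most $\sqrt m$. By (10), $\mathrm{spr}|F'|$ is at most the larger root of $s(s-\theta)=\theta m$ in the primal case, at most $\sqrt{\theta m}$ in the dual case, and at most $\theta\sqrt m$ in the settled case. In each case it is less than $1$.

The rest is the argument of [9]. There are $v>0$ and $\gamma<1$ such that $|F_i(\zeta)|\le\gamma v_i\|\zeta\|_v$ near $0$, where $\|\zeta\|_v=\max_i|\zeta_i|/v_i$. By (9), $\zeta_i(t)$ is an average of $\zeta_i(0)$ and earlier values of $F_i$. So a history inside a small ball of this norm produces a trajectory inside the same ball. Since the lags are bounded and $\int a_i=\infty$, we also have $\limsup\|\zeta(t)\|_v\le\gamma\limsup\|\zeta(t)\|_v$. Thus $\zeta(t)\to0$. □

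## Examples

In each example the speeds and lags are periodic, and evolution over one period is described by a continuously differentiable map in finitely many dimensions. A fixed point of such a map is unstable if the derivative there has spectral radius greater than $1$. It therefore suffices to study (4)–(7). The spectral radius is continuous, so we may also pass to limits in the parameters.

### Two networks built from an orthogonal matrix

Let $O$ be an $n\times n$ orthogonal matrix, and put

$$\Omega=\begin{pmatrix}0&O\\O^T&0\end{pmatrix},\qquad H=4I+\Omega,\qquad H^{-1}=\frac{4I-\Omega}{15}.$$

We refer to the first $n$ and the last $n$ indices as the first and second groups.

We first realize $H$ with a $0$–$1$ incidence matrix, using a device of Krivine [16]. Let $S_{il}=\sin(\pi\Omega_{il}/4)$. The operator norm is submultiplicative for entrywise products, so the sine series gives $\|S\|\le\sinh(\pi/4)<1$. Hence $I+S$ is a correlation matrix. The signs of a centred Gaussian vector with this covariance have correlations $(2/\pi)\arcsin S_{il}=\Omega_{il}/2$ for $i\ne l$. Thus there are weights $c_\phi=c_{-\phi}>0$, indexed by $\phi\in\{\pm1\}^{2n}$, with

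$$\sum_\phi c_\phi\,\phi\phi^T=2I+\Omega.$$

By the symmetry of the weights, for any vector $y$,

$$\sum_{\phi:\phi_i=\pm1}2c_\phi\,\phi^Ty=\pm\big((2I+\Omega)y\big)_i.\tag{14}$$

*The primal network* has $4n$ routes $(i,\pm)$, each with $\beta=1$. For each $\phi$ there is a resource of slope $p'=2c_\phi$, used by the routes $(i,\phi_i)$. Each route also has a private resource of slope $1$.

*The dual network* has $4n$ resources $(i,\pm)$, with $Q'=I$. Each resource carries a one-resource route, also called $(i,\pm)$, with $\beta=1$. For each $\phi$ there is a further route, consisting of the resources $(i,\phi_i)$, with $\beta^2=2c_\phi$ and $\sigma=0$. We give these further routes speed $1$.

Give $(i,+)$ and $(i,-)$ the same elasticity, the same speed and the same entry of $N$. Consider states in which $\omega_{(i,\pm)}=\pm\omega_i$, and $\xi_{(i,\pm)}$ or $\eta_{(i,\pm)}$ equals $\pm y_i$; in the dual network require also $\omega_\phi=0$. By (14) these states form an invariant subspace of the linearized system without lags. On it, both (5) and (6) reduce to

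$$N\dot y=\omega-Hy,\tag{15}$$

with $\ell=\omega-y$ in the primal network and $\ell=y$ in the dual network. If the dual network is settled, then $\ell=H^{-1}\omega$.

The step response of (15) is the symmetric matrix $G(t)=(I-e^{-tN^{-1}H})H^{-1}$. Choose

$$N=\mathrm{diag}\big(\varepsilon,\dots,\varepsilon,\tfrac{15}4\tau_1,\dots,\tfrac{15}4\tau_n\big),\qquad\tau_k=L^{2k+1}.$$

Multiplying the first group of equations by $O^T$ splits (15) into $n$ pairs. The response of the $k$th pair to a unit input in its first coordinate satisfies

$$\varepsilon\dot y_1=1-4y_1-y_2,\qquad\tfrac{15}4\tau_k\dot y_2=-y_1-4y_2 .$$

As $\varepsilon\to0$ we have $y_1(t)\to\frac4{15}-\frac1{60}e^{-t/\tau_k}$ for $t>0$. Hence, for $j,l$ in the first group and $t>0$,

$$\big(H^{-1}-G(t)\big)_{jl}\to\frac1{60}\sum_kO_{jk}O_{lk}e^{-t/\tau_k}.\tag{16}$$

### Users who take turns

In this sub-section we take

$$O_{jk}=\frac1{n\sin\big(\pi(k-j+\frac12)/n\big)}.$$

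Let $s$ run over $n$ values with unit spacing, symmetric about zero. Then $(-1)^{k-j}O_{jk}$ is the inner product of the vectors $n^{-1/2}(e^{2\pi isj/n})_s$ and $n^{-1/2}(e^{2\pi is(k+1/2)/n})_s$. These form two orthonormal bases, so $O$ is orthogonal.

The entry $O_{jk}$ is positive if $k\ge j$ and negative otherwise. Let $O_+$ be obtained by setting the negative entries to zero. From $\sin x\le x$ and $\sum_{i=0}^{n-1}(i+\frac12)^{-1}\ge1+\log n$, every row and column of $|O|$ has sum at least $(\log n)/\pi$. Moreover

$$\|O_+\|\ge\frac1n\sum_{j\le k}O_{jk}\ge\frac1{\pi n}\sum_{i=0}^{n-1}\frac{n-i}{i+\frac12}\ge\frac{\log n}\pi.\tag{17}$$

**Theorem 3** *Let $n\ge2$ and $0<\theta<1$. In each of the following cases there is a system of size $4n$, with $\max_r|\sigma_r|=\theta$ and no lags, that is unstable for suitable periodic speeds:*

*(i) primal or dual, if $\theta>60\pi^2/(\log n)^2$;*

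*(ii) settled, if $\theta>19\pi/\log n$.*

**Proof.** (i) Give the routes $(i,\pm)$ the value $\sigma=\theta$ in the primal network and $\sigma=-\theta$ in the dual network. After rescaling the speeds, (4) becomes

$$\dot\omega_i=a_i(t)(-\vartheta y_i-\omega_i),$$

where $\vartheta=\theta/(1-\theta)$ or $\vartheta=\theta$ respectively. A speed $\delta^{-2}$ applied for a time $\delta$ has, as $\delta\to0$, the effect of replacing $\omega_i$ by $-\vartheta y_i$ instantaneously. Call this a *revision*.

Start from rest, $y=H^{-1}\omega$, and let each $i$ make one revision, at distinct times $t_i$. Put $\Gamma_{il}=G(t_i-t_l)_{il}$ if $t_l<t_i$, and $\Gamma_{il}=0$ otherwise. The vector $\Delta$ of jumps satisfies

$$(I+\vartheta\Gamma)\Delta=-Z\omega,\qquad Z=I+\vartheta H^{-1}.$$

So this sweep multiplies $\omega$ by $\Phi=I-(I+\vartheta\Gamma)^{-1}Z$. The sweep with times $-t_i$ has $\Gamma^T$ in place of $\Gamma$. It therefore multiplies $\omega$ by the adjoint $\Phi^*$ of $\Phi$ for the inner product defined by $Z$.

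Let one period consist of a pause, the first sweep, a pause and the reversed sweep. As the pauses lengthen, the spectral radius of the period map tends to $\mathrm{spr}(\Phi^*\Phi)=\|\Phi\|_Z^2$. As in Ostrowski's analysis of relaxation [17], we compute

$$(\omega+\Delta)^TZ(\omega+\Delta)-\omega^TZ\omega=\Delta^T(\vartheta X-I)\Delta,\qquad X=H^{-1}-\Gamma-\Gamma^T.$$

The map $\omega\mapsto\Delta$ is invertible. Thus $\|\Phi\|_Z>1$ as soon as $X$ has an eigenvalue greater than $1/\vartheta$.

Take $t_j=L^{2j}$ in the first group, and any other distinct times in the second. Let $\varepsilon\to0$ and then $L\to\infty$. For $j\ne l$ in the first group, (16) gives

$$X_{jl}\to\frac1{60}\sum_{k\ge\max(j,l)}O_{jk}O_{lk}=\frac1{60}(O_+O_+^T)_{jl}.$$

On the diagonal, $X_{jj}=\frac4{15}\ge\frac1{60}(O_+O_+^T)_{jj}$. So the limit of this principal block of $X$ dominates $O_+O_+^T/60$. By (17) its largest eigenvalue is at least $(\log n)^2/(60\pi^2)$, which exceeds $1/\theta\ge1/\vartheta$.

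(ii) Use the settled dual network, with $\sigma_i=\theta$ in the first group and $\sigma_i=-\theta$ in the second. If one index $i$ adapts for long enough while the others wait, then $\omega_i$ approaches

$$-\sigma_i(\Omega\omega)_i/(15-4\sigma_i).$$

Let the indices take turns in the order $1,n+1,2,n+2,\dots,n,2n$. The sign pattern of $O$ shows that, in the limit of long turns, one sweep gives

$$\omega_i^{\rm new}=\gamma_i\Big(\sum_{l\text{ before }i}|\Omega_{il}|\,\omega_l^{\rm new}-\sum_{l\text{ after }i}|\Omega_{il}|\,\omega_l^{\rm old}\Big),\qquad\gamma_i\ge\frac\theta{19}.$$

Let $\gamma=\theta(\log n)/(19\pi)>1$. If every $\omega_i^{\rm old}\le-c<0$, then by induction along the sweep every $\omega_i^{\rm new}\ge\gamma c$. The same holds with the signs reversed, so the sweep has spectral radius at least $\gamma$. □

The bounds on $\theta_P,\theta_D,\theta_S$ in the outline follow from Theorem 1 and from Theorem 3 with $n=\lfloor m/4\rfloor$, since $60\pi^2<600$ and $19\pi<60$.

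### Time lags

Let $h_{rs}(t)$ be the response of $\ell_r$, in (5), (6) or (7), to a unit step in $\omega_s$ at time $0$. Put $h_{rs}=0$ for $t<0$, and let $W_{rs}$ be the total variation of $h_{rs}$, including any jump at $0$. The next lemma adapts the constructions of [9] and [10].

**Lemma 3** *Suppose that $\sigma_r=-\theta$ for all $r$, and that $\theta\,\mathrm{spr}(W)>1$. Then the system is unstable for a common constant speed and suitable periodic lags.*

**Proof.** For $t>0$ the derivative of $h_{rs}$ is a finite sum of decaying real exponentials, and so changes sign finitely often. We may thus choose functions $f_{rs}:(-\infty,0]\to\{\pm1\}$, with finitely many jumps and constant near $0$, such that the numbers

$$\tilde W_{rs}=\int_{[0,\infty)}f_{rs}(-t)\,dh_{rs}(t)$$

are non-negative and as close to $W_{rs}$ as we please. Arrange that $\theta\,\mathrm{spr}(\tilde W)>1$.

Divide each period into $2|R|$ phases of equal length, labelled $(r,\epsilon)$ with $\epsilon=\pm1$. At time $u\le0$ relative to the end of phase $(r,\epsilon)$, let user $s$ act on the charge it saw at the end of phase $(s,-\epsilon f_{rs}(u))$ of the previous period. These lags are periodic and bounded by two periods. The states at the phase ends of one period are a continuously differentiable function of those of the preceding period. Any values of these states can be supplied by a continuous initial history.

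In the linearized system, let $c_r^\epsilon$ be the value of $\ell_r$ at the end of phase $(r,\epsilon)$. Let the common speed, and then the phase length, tend to infinity. In the limit the new states depend only on the old vector $c$. If $c_s^\epsilon=\epsilon v_s$, then during phase $(r,\epsilon)$ we have $\omega_s=\epsilon\theta f_{rs}(u)v_s$, and the new value of $c_r^\epsilon$ is $\epsilon\theta(\tilde Wv)_r$. Taking $v$ to be a Perron vector of $\tilde W$ shows that the limiting period map has the eigenvalue $\theta\,\mathrm{spr}(\tilde W)>1$. □

**Theorem 4** *In each of the following cases there is a system, with $\sigma_r=-\theta$ for all $r$, that is unstable for a common constant speed and suitable periodic lags:*

*(i) dual of size $m$, if $\theta>1/m$;*

*(ii) settled of size $m$, if $\theta>\sqrt{3/m}$;*

*(iii) primal of size $4n$, if $n$ is a power of two and $\theta>60/n$.*

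**Proof.** We apply Lemma 3, noting that $\mathrm{spr}(W)$ is at least the smallest row sum of any principal submatrix of $W$.

(i) Let $J=\{1,\dots,m\}$, let the routes be all $2^{m-1}$ subsets containing resource $1$, and let $\beta_r=|R|^{-1/2}$. Put $u_k(r)=|R|^{-1/2}$ if $k\in r$, and $u_k(r)=-|R|^{-1/2}$ otherwise. The vectors $u_1,\dots,u_m$ are orthonormal, and column $k$ of $B$ is $B_k=(u_1+u_k)/2$.

In the limit $Q'\to0$, the step response of (6) is

$$h(t)=I-\exp\Big(-t\sum_k\kappa_kB_kB_k^T\Big).$$

Take $\kappa_k=L^{1-2k}$ and $t=L^{2j}$, for $0\le j\le m$. As $L\to\infty$, the coefficient $t\kappa_k$ tends to infinity if $k\le j$ and to zero otherwise. Hence $h(L^{2j})$ tends to the orthogonal projection onto the span of $B_1,\dots,B_j$, which is $\sum_{k\le j}u_ku_k^T$.

Each of the $m$ increments of $h_{rs}$ between these times therefore has absolute value tending to $1/|R|$. So for large $L$, and then small positive $Q'$, every row sum of $W$ exceeds $1/\theta$.

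(ii) Use the same network. As $Q'\to0$, the matrix in (7) tends to $\sum_ku_ku_k^T$. Each absolute row sum of this matrix equals $\mathbb E|S_m|$, where $S_m$ is a sum of $m$ independent symmetric signs. By Hölder's inequality,

$$\mathbb E|S_m|\ge\frac{(\mathbb ES_m^2)^{3/2}}{(\mathbb ES_m^4)^{1/2}}\ge\sqrt{m/3}.$$

(iii) Use the primal network of the first sub-section, with $O$ a Sylvester–Hadamard matrix divided by $\sqrt n$. Let $\varepsilon\to0$ and then $L\to\infty$. By (16), for $j,l$ in the first group and $1\le k\le n$,

$$\big|G(L^{2k+2})_{jl}-G(L^{2k})_{jl}\big|\to\frac{|O_{jk}O_{lk}|}{60}=\frac1{60n}.$$

The step response of $\ell$ in the reduced system is $I-G(t)$. Its $(j,l)$ entry is, up to sign, $h_{(j,\pm),(l,+)}-h_{(j,\pm),(l,-)}$. Hence

$$W_{(j,\pm),(l,+)}+W_{(j,\pm),(l,-)}\ge\tfrac1{60}-o(1).$$

The principal submatrix of $W$ belonging to the first group thus has row sums at least $n/60-o(1)$. □

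The bounds on $\hat\theta_P,\hat\theta_D,\hat\theta_S$ in the outline follow from Theorems 2 and 4. In case (iii) take the largest power of two with $4n\le m$, so that $n>m/8$.

The examples need not be exponentially large in their other dimension. By Carathéodory's theorem, $O(n^2)$ sign vectors suffice in (14). Theorem 4(i) uses only the orthogonality of the $u_k$, so $m$ routes suffice whenever a Hadamard matrix of order $m$ exists.

## Concluding remarks

We have found the order of the largest departure from unit price elasticity that the algorithms of [1] can tolerate, locally and in the worst case, when users choose their own timing. It is $1/(\log m)^2$ with current information and $1/m$ with lagged information. Each is the square of the order for a settled network. The reason is visible in (8): a network with $m$ separate time-scales behaves like a second population of $m$ agents adapting asynchronously, and the loop passes through both populations. For the dual algorithm with lags the limit is exact. With a hundred resources, elasticities less than one per cent from unity always give local stability, and no wider symmetric band does.

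The primal and dual examples use widely separated gains, and all the examples use carefully arranged speeds or lags. They set limits to general theorems and do not describe typical networks. The constants in the logarithmic bounds are far apart, and we have not tried to optimize them. It remains to determine the tolerances when the ratios between gains are bounded, whether the primal tolerances can be expressed in terms of the number of resources alone, and whether Theorem 1 has a global counterpart.
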